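# A short proof of the description of the rooted tree polytope of series–parallel graphs

Claude

*Autonomous unpublished manuscript*

Goemans proved that the generalized subtour elimination formulation describes the convex hull of the rooted trees of a series–parallel graph, in the space of edge and vertex variables. We give a short constructive proof, which builds a decomposition into trees one vertex at a time. The same argument shows that, for these graphs, the polytope has the integer decomposition property.

*Key words:* Steiner tree, series–parallel graphs, 2-trees, polyhedral characterization, integer decomposition.

## 1. Introduction

In the $r$-tree problem, the vertices and edges of a graph carry costs, and one looks for a cheapest tree that is either empty or contains a given root $r$. The vertex-weighted Steiner tree problem is a special case. The main theorem of Goemans [3, Theorem 9] states that a natural linear relaxation of this problem is exact on series–parallel graphs. This note gives a direct proof of that theorem.

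Section 2 recalls the formulation. In Section 3, we discuss earlier work, prove the theorem and deduce the description of the vertex-weighted Steiner tree polytope of a series–parallel graph. The proof is a single induction. We delete a vertex of degree two, decompose what remains into trees, place these trees in a row, and attach the deleted vertex from the two ends of the row. The only structural result that we quote is Dirac's theorem on vertices of degree at most two.

## 2. Problem statement and formulation

### 2.1. Definitions

Throughout, $G=(V,E)$ is a finite loopless graph with at least two vertices. It may be disconnected and may have parallel edges. A *tree* of $G$ is a nonempty connected acyclic subgraph, possibly a single vertex. Given $r\in V$, an *$r$-tree* is either a tree containing $r$ or the empty subgraph. The *incidence vector* $(x,y)\in\{0,1\}^E\times\{0,1\}^V$ of a subgraph records its edges in $x$ and its vertices in $y$. As in [3], $S_{rT}$ is the set of incidence vectors of $r$-trees.

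We write $E(S)$ for the set of edges with both ends in $S$, and $w(A)$ for $\sum_{a\in A}w_a$. The sets $S\cup\{v\}$ and $S\setminus\{v\}$ are abbreviated to $S+v$ and $S-v$.

### 2.2. Formulation

For a vector $(x,y)$ and a set $S\subseteq V$, let

$$g(S)=y(S)-x(E(S)).$$

In this notation, the relaxation $P_{rT}$ of [3] is the set of solutions of

$$g(V)=y_r, \tag{1}$$

$$g(S)\geqslant y_k,\qquad k\in S\subseteq V, \tag{2}$$

$$y_r\leqslant 1, \tag{3}$$

$$x_e\geqslant 0,\qquad e\in E. \tag{4}$$

The inequalities (2) are the *generalized subtour elimination* constraints $x(E(S))\leqslant y(S-k)$. Those with $|S|=1$ hold identically.

For the incidence vector of a tree, $g(S)$ counts the components of the forest that the tree induces on $S$. This gives $S_{rT}\subseteq P_{rT}$. Applying (2) to a pair of vertices and using (4), we get

$$0\leqslant x(E(\{i,j\}))\leqslant y_i,\qquad i\neq j. \tag{5}$$

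Since also $y_i\leqslant g(V)=y_r\leqslant 1$, the set $P_{rT}$ is a rational polytope. (For a graph with one vertex, $y_r\geqslant0$ would have to be added to the system, and the theorem below would be trivial.)

## 3. Polyhedral characterization for series–parallel graphs

**Definition 1.** A graph is *series–parallel* if no subgraph of it is a subdivision of $K_4$. A *2-tree* is a graph built from a single edge by repeatedly joining a new vertex to both ends of an existing edge.

Dirac [1] proved that every simple series–parallel graph has a vertex of degree at most two. The following consequence is well known (see Wald and Colbourn [9]). We include its proof for completeness.

**Lemma 1.** *Every simple series–parallel graph $G$ is a spanning subgraph of a 2-tree.*

**Proof.** This is clear if $|V|=2$. Otherwise, delete a vertex $v$ of degree at most two and, if $v$ had two nonadjacent neighbors, join them. The result is series–parallel, because a subdivision of $K_4$ using the new edge could be rerouted through $v$. By induction, it is a spanning subgraph of a 2-tree. Some edge of this 2-tree has all the neighbors of $v$ among its ends. Join $v$ to both ends of that edge. □

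Several tree polyhedra have been described for series–parallel graphs. Directed versions were treated by Prodon, Liebling and Gröflin [6], Schaffers [8] and Goemans [4]. For undirected graphs, the closest results are those of Goemans [3] and of Margot, Prodon and Liebling [5], who characterized the tree polytope of a 2-tree. The first assertion below is Theorem 9 of [3]. The second is the integer decomposition property.

**Theorem 2.** *Let $G$ be series–parallel and let $r\in V$. Then $P_{rT}=\operatorname{conv}(S_{rT})$. Moreover, for every positive integer $q$, each integer vector in $qP_{rT}$ is a sum of $q$ vectors of $S_{rT}$.*

The proof in [3] studies the optimal solutions for an arbitrary cost function. It reduces to 2-connected graphs, proves an exchange lemma for the costs at vertices of degree two, and settles the case of a cycle. It then replaces a cycle of the graph by one of two smaller graphs and lifts each type of inequality back, with the help of a necessary condition for facets. None of these steps is needed here. We have not seen the full text of [5], and so do not compare our argument with the one given there.

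We decompose integer vectors directly. Eliminating the degree-two vertices of a 2-tree is the scheme of the algorithm of Wald and Colbourn [9]. The ways of restoring such a vertex to a tree, as a leaf or by subdividing an edge, are also standard (see e.g. [7]). Dupont-Bouillard [2] uses induction on a simplicial vertex to obtain integer decompositions for a different family, the induced trees of a chordal graph.

The difficulty in our setting is that a decomposition need not extend to the restored vertex. Take the cycle $a,u,b,v$ with $x_e=1$ on each edge, $y_a=y_b=1$ and $y_u=y_v=2$. After $v$ is deleted, we may decompose into the path $aub$ and the single vertex $u$, or into the two edges $au$ and $ub$. Only the second choice lets us add both $av$ and $bv$ without closing a cycle. We therefore need many trees that meet $\{a,b\}$. Their number is at most $g(S)$ for every $S\supseteq\{a,b\}$, and the idea of the proof is to require that one of these bounds be attained.

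**Proposition 3.** *Let $G$ be a 2-tree and let $(x,y)$ be an integer vector satisfying (2) and (4). Then there is a family $\mathcal T$ of trees of $G$, with repetitions allowed, such that:*

(i) *the incidence vectors of the trees of $\mathcal T$ sum to $(x,y)$;*

(ii) *for each edge $ij$ of $G$, the number of trees of $\mathcal T$ meeting $\{i,j\}$ equals $g(S)$ for some $S\supseteq\{i,j\}$.*

**Proof.** We use induction on $|V|$. If $G$ is a single edge $ij$, take $x_{ij}$ copies of $G$, $y_i-x_{ij}$ copies of the vertex $i$ and $y_j-x_{ij}$ copies of the vertex $j$. These numbers are nonnegative by (5), and they add up to $g(\{i,j\})$.

Otherwise, let $v$ be the last vertex added in the construction of $G$. Its two neighbors $a$ and $b$ are adjacent, and $G-v$ is a 2-tree. Put

$$s=\max(0,\;y_v-x_{av}-x_{bv}),\qquad t=\max(0,\;x_{av}+x_{bv}-y_v),$$

$$\alpha=x_{av}-t,\qquad \beta=x_{bv}-t.$$

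By (5), $\alpha$ and $\beta$ are nonnegative. At least one of $s$ and $t$ is zero, and

$$y_v=s+t+\alpha+\beta. \tag{6}$$

The vertex $v$ will stand alone in $s$ trees, have degree two in $t$ trees, be a leaf at $a$ in $\alpha$ trees and be a leaf at $b$ in $\beta$ trees.

*Deleting $v$.* Restrict $(x,y)$ to $G-v$ and increase $x_{ab}$ by $t$. Let $g'$ be the set function of the new vector. For $S\subseteq V-v$,

$$g'(S)=\begin{cases} g(S)-t=g(S+v)-s, & \text{if } a,b\in S,\\ g(S), & \text{otherwise.}\end{cases} \tag{7}$$

As $s=0$ or $t=0$, it follows that

$$g'(S)\in\{g(S),\,g(S+v)\}. \tag{8}$$

Hence the new vector satisfies (2) as well as (4), and induction gives a family $\mathcal T'$ for it. Let $m$ be the number of trees of $\mathcal T'$ meeting $\{a,b\}$. By (ii), $m=g'(R)$ for some $R$ with $\{a,b\}\subseteq R\subseteq V-v$. By (7) and (2),

$$m+s=g(R+v)\geqslant y_v. \tag{9}$$

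Together with (6), this yields $m-t\geqslant\alpha+\beta$.

*Restoring $v$.* The edge $ab$ lies in $x_{ab}+t$ trees of $\mathcal T'$. In $t$ of them, replace it by the path $avb$. Arrange the other $m-t$ trees meeting $\{a,b\}$ in a row, according to which of the two vertices they contain:

$$a\text{ only}\quad\big|\quad\text{both } a \text{ and } b\quad\big|\quad b\text{ only}.$$

The first $y_a-t$ trees of the row contain $a$, and the last $y_b-t$ contain $b$. By (5), $\alpha\leqslant y_a-t$ and $\beta\leqslant y_b-t$. Attach $v$ by the edge $av$ to each of the first $\alpha$ trees, and by the edge $bv$ to each of the last $\beta$ trees. The two groups are disjoint because $\alpha+\beta\leqslant m-t$, so each of these trees just gains a leaf. Finally, add $s$ copies of the single vertex $v$, and keep all remaining trees of $\mathcal T'$ unchanged.

The resulting family $\mathcal T$ uses $ab$ exactly $x_{ab}$ times, $av$ exactly $t+\alpha=x_{av}$ times and $bv$ exactly $t+\beta=x_{bv}$ times. By (6), it uses $v$ exactly $y_v$ times. No other count has changed, so (i) holds.

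*Checking* (ii). For an edge of $G-v$, the number of trees meeting its ends is the same in $\mathcal T$ as in $\mathcal T'$, so (ii) follows from (8). By symmetry, it remains to consider the edge $av$.

If none of the last $\beta$ trees of the row contains $a$, then the number of trees of $\mathcal T$ meeting $\{a,v\}$ is

$$y_a+\beta+s=y_a+y_v-x_{av}=g(\{a,v\}).$$

If one of them contains $a$, then every tree of the block "$b$ only" comes after it and has received $v$. The trees meeting $\{a,v\}$ are then the $m$ trees meeting $\{a,b\}$ and the $s$ copies of $v$. By (9), their number is $g(R+v)$. □

**Proof of Theorem 2.** Let $(x,y)$ be an integer vector in $qP_{rT}$. It satisfies (1), (2), (4) and $y_r\leqslant q$. By Lemma 1, some 2-tree $H$ on $V$ contains the simple graph underlying $G$. Give each edge $ij$ of $H$ the value $x(E(\{i,j\}))$, which is zero if $i$ and $j$ are not adjacent in $G$. This leaves $g$ unchanged, so Proposition 3 gives a family of trees of $H$. Replace the occurrences of each edge $ij$ in this family by edges $e$ of $G$ joining $i$ and $j$, using each $e$ exactly $x_e$ times. We obtain trees of $G$ whose incidence vectors sum to $(x,y)$.

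A tree has one more vertex than it has edges, so the number of these trees is $g(V)$, which equals $y_r$ by (1). Since $y_r$ of them contain $r$, all of them do. Adding $q-y_r$ empty $r$-trees proves the second assertion.

Every extreme point of $P_{rT}$ is rational, and so becomes integer when multiplied by a suitable $q$. By the second assertion, it lies in $\operatorname{conv}(S_{rT})$. Thus $P_{rT}\subseteq\operatorname{conv}(S_{rT})$, and the reverse inclusion follows from $S_{rT}\subseteq P_{rT}$. □

As in [3, Corollary 13], the vertex-weighted Steiner tree polytope is obtained as a face.

**Corollary 4.** *Let $G$ be series–parallel and let $r\in T\subseteq V$. The convex hull of the incidence vectors of the trees containing $T$ is*

$$\{(x,y)\in P_{rT}:\ y_i=1\text{ for all } i\in T\}.$$

**Proof.** A convex combination of incidence vectors of $r$-trees has $y_i=1$ exactly when every $r$-tree with a positive coefficient contains $i$. Now apply Theorem 2. □
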